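# An effective Farkas' lemma and computable gap-free duality for minimax DC optimization over convex polynomial inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Jeyakumar, Lee and Linh proved a qualification-free Farkas' lemma for minimax difference of convex (DC) inequalities over a consistent system of convex polynomial inequalities. Their result gives no control of the multipliers, and we make it effective. Let the constraints have degree at most $d$, where $d\ge2$, and depth $s$, a number that exceeds neither the number of variables nor the number of nonlinear constraints. Then accuracy $\epsilon$ is certified by multipliers of norm at most $\epsilon(\Gamma\max\{1,M/\epsilon\})^{d^s}$, where $\Gamma$ depends only on the constraints and $M$ bounds the linearized objective on a fixed ball. For rational constraints of size $L$, we prove that $\log\Gamma\le d^{2s}\operatorname{poly}(L)$. Consequently, for feasible minimax programs with rational convex polynomial data and a rational piecewise affine concave part, the optimal value and rational dual certificates can be computed to accuracy $\epsilon$ in time polynomial in the input size, $d^s$ and $\log(1/\epsilon)$. Neither the Slater condition nor boundedness is assumed. Certificates can require on the order of $d^s\log(1/\epsilon)$ bits.

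**Keywords** Generalized Farkas' lemma · Convex polynomials · Minimax programs · Difference of convex optimization · Multiplier bounds · Bit complexity

## 1 Introduction

We study the minimax DC program

$$(\mathrm P)\qquad \inf_{x\in\mathbb R^n}\{f(x)-h(x)\ :\ g_i(x)\le0,\ i=1,\dots,m\},\qquad f:=\max_{j=1,\dots,l}f_j .$$

Here the $f_j$ and $h$ are real-valued convex functions, the $g_i$ are convex polynomials, and the feasible set $K$ is nonempty. Worst-case versions of uncertain non-convex quadratic programs take this form.

For polynomial $f_j$, Jeyakumar, Lee and Linh [9, Theorem 3.1] proved that $f\ge h$ on $K$ exactly when, for each $u\in\operatorname{dom}h^*$ and $\epsilon>0$, some convex weights $\mu$ and multipliers $\lambda\ge0$ satisfy

$$\sum_{j=1}^l\mu_jf_j(x)+\sum_{i=1}^m\lambda_ig_i(x)-\langle u,x\rangle+h^*(u)+\epsilon\ge0\qquad\forall x\in\mathbb R^n. \tag{1}$$

They deduced that (P) has no duality gap. Their proof rests on the attainment theorem of [2] and a separation argument. It says nothing about the size of $\lambda$, which may blow up as $\epsilon\to0$. We ask when the certificate (1) is short and when it can be computed.

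Three lines of earlier work bear on this question. First, gap-free duality is known beyond polynomials, through the results of Rockafellar [14], Kummer [11] and Tseng [18] on faithfully convex and weakly analytic functions. We therefore do not count the use of non-polynomial $f_j$ as new in itself.

Second, multiplier growth is related to Hölder error bounds. These were obtained for convex quadratic systems by Wang and Pang [20], and locally for convex polynomial systems by Borwein, Li and Yao [3]. The sharp local exponent $1/d^n$ was recently established in [6]. For general convex polynomial systems, we know of no estimate of the constants in these bounds in terms of the input size. Moreover, a global error bound of the usual kind can fail, by an example of Shironin [3, Example 2.12].

Third, bounds on the size of solutions of convex polynomial systems go back to Tarasov and Khachiyan [10,17]. Slot, Steurer and Wiedmer [16] recently showed that one convex polynomial of arbitrary degree can be approximately minimized over a polyhedron in polynomial time. With nonlinear constraints, solution bounds alone do not determine the optimal value, because an almost feasible point can have a value far below it. A multiplier bound is what rules this out.

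Our estimates involve the degree $d$ and the *depth* $s$ of the constraints, defined in Sect. 2. The depth is at most $n$ and at most the number of nonlinear constraints. It is at most one if all nonlinear constraints are strictly convex, however many there are. Our contributions are the following.

(i) We prove the Farkas lemma of [9] with an explicit bound on $\lambda$ (Theorem 3.1). One constant $\Gamma$ serves for all objectives and all $u$. For rational constraints of size $L$, it satisfies $\log\Gamma\le d^{2s}\operatorname{poly}(L)$. The optimal growth rate $\epsilon^{1-d^s}$ is the one suggested by local error bounds. The main new point is the effective constant, valid on unbounded feasible sets, whose logarithm is polynomial in the number of variables when $s$ is fixed.

(ii) For rational convex polynomials $f_j,g_i$ and rational piecewise affine $h$, we compute the value of a feasible problem (P), with dual certificates, to accuracy $\epsilon$ in time polynomial in the input size, $d^s$ and $\log(1/\epsilon)$ (Theorem 4.2). The number of pieces $f_j$ is unrestricted. The setting of [16] is the case $l=1$, $h=0$, $s=0$.

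(iii) We characterize robust solutions of non-convex quadratic programs with convex quadratic constraints by matrix inequalities with bounded multipliers, without the Slater condition (Corollary 5.1).

Section 2 develops quantitative properties of convex polynomials. Section 3 proves the effective Farkas' lemma. Section 4 treats duality and computation, and Sect. 5 treats robust quadratic problems.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $P_W$ for the orthogonal projection onto a subspace $W$, and $\Delta_J$ for the unit simplex indexed by $J$. We put $\Delta=\Delta_{\{1,\dots,l\}}$ and $g_+=\max\{0,g_1,\dots,g_m\}$. The conjugate of $\phi$ is $\phi^*$.

As in [16], the *size* $L$ of a family of rational polynomials is its encoding length, with coefficients in binary and exponents in unary. The number of variables, the number of polynomials and their degrees are then at most $L$. The symbol $\operatorname{poly}$ stands for a polynomial that does not depend on the data.

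A *constant* of a family is a number that depends on that family alone. The letter $\Lambda\ge2$ denotes a constant which, for a rational family, can be taken to be $2^{\operatorname{poly}(L)}$. It may be enlarged a bounded number of times within a proof. Real coefficients are allowed unless rationality is stated.

We use the following classical facts.

**(A)** (Markov, Chebyshev; see [5].) If $p$ is a univariate polynomial of degree at most $d$, then $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$. Also, $|p(T)|\le(4T/t)^d\max_{[0,t]}|p|$ for $0<t\le T$.

**(B)** (Hoffman [8]; see [15, Ch. 10].) For each matrix $A$ there is a number $H$ such that
$$\operatorname{dist}(x,\{y:A'y\le b\})\le H\|(A'x-b)_+\|_\infty$$
for every row submatrix $A'$, every $x$, and every real $b$ for which the system is consistent. For rational $A$, $\log H$ is polynomially bounded in the size of $A$.

**(C)** ([13, Theorem 21.1].) If finitely many real-valued convex functions have a nonnegative maximum on a nonempty convex set, then some convex combination of them is nonnegative on that set.

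**(D)** (Tucker [19].) For each matrix $A$, there are $r$ and $\omega\ge0$ with $Ar\ge0$, $A^T\omega=0$ and $Ar+\omega>0$ componentwise.

For a convex polynomial $q$, define

$$H_q=\int_{[0,1]^n}\nabla^2q(z)\,dz,\qquad V_q=\operatorname{range}H_q,\qquad P_q=P_{V_q},\qquad a_q=(I-P_q)\nabla q(0),$$

and $D_q(x,c)=q(x)-q(c)-\langle\nabla q(c),x-c\rangle$. For rational $q$, the objects $H_q$, $P_q$ and $a_q$ are rational and computable in polynomial time.

Parts (a) and (b) of the next lemma are a version of the structure theorem [16, Theorem 1.3]. Inequality (2) in the proof is a weak form of [1, Lemma 5].

**Lemma 2.1** *Let $q$ be a convex polynomial of degree at most $d$, where $d\ge2$.*

(a) *$q(x)=q(P_qx)+\langle a_q,x\rangle$ for all $x$.*

(b) *$q(x)\ge\Lambda^{-1}\|x\|^2-\Lambda$ on $V_q$. On $\mathbb R^n$, each of $|q(x)|$, $\|\nabla q(x)\|$ and $\|\nabla^2q(x)\|$ is at most $\Lambda(1+\|x\|)^d$.*

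(c) *If $\|c\|\le R$, then for all $x\in\mathbb R^n$,*
$$\|P_q(x-c)\|\le80\Lambda^2(1+R)^d\max\{D_q(x,c)^{1/d},\,D_q(x,c)\}.$$

*Proof* (a) Let $v\in\ker H_q$. The Hessian is positive semidefinite, so $\nabla^2q(z)v=0$ on the cube, and hence everywhere. Thus $\langle\nabla q(z),v\rangle$ does not depend on $z$, which gives (a).

(b) The upper bounds follow by estimating each monomial. The polynomial $\varphi(\tau)=D_q(z+\tau(x-z),z)$ is nonnegative and nondecreasing on $[0,1]$. Applying Markov's inequality twice gives $\varphi''(0)\le4d^4\varphi(1)$, that is,

$$D_q(x,z)\ge\frac1{4d^4}\langle x-z,\nabla^2q(z)(x-z)\rangle. \tag{2}$$

Integration over $z\in[0,1]^n$ yields
$$q(x)\ge\frac{\langle x,H_qx\rangle}{4d^4}-\Lambda(1+\|x\|).$$
The nonzero eigenvalues of $H_q$ are at least $\Lambda^{-1}$. In the rational case, this holds because they are at most $2^{\operatorname{poly}(L)}$ and their product is, up to sign, a nonzero coefficient of the characteristic polynomial. Completing the square proves the lower bound.

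(c) By (a), $D_q(x,c)=D_q(P_qx,P_qc)$. So we may assume that $c\in V_q$ and $x=c+tv$, where $v\in V_q$, $\|v\|=1$ and $t>0$. Put
$$\varphi(\tau)=D_q(c+\tau v,c),\qquad E=\Lambda(1+R)^d,\qquad T=20\Lambda E.$$
By (b), $\varphi(T)\ge T^2/(4\Lambda)-\Lambda-E-ET\ge1$. If $t\ge T$, convexity gives $\varphi(t)\ge t/T$. If $t\le T$, then (A) gives $1\le\varphi(T)\le(4T/t)^d\varphi(t)$. In both cases (c) follows. □

For a family $q_1,\dots,q_k$ of convex polynomials, abbreviate $V_{q_i},P_{q_i},a_{q_i},D_{q_i}$ to $V_i,P_i,a_i,D_i$, and put $W_J=\sum_{i\in J}V_i$.

**Definition 2.1** The *depth* of the family is the largest $s$ for which there is a chain $\{0\}=W_{J_0}\subsetneq W_{J_1}\subsetneq\dots\subsetneq W_{J_s}$.

Each step of a chain absorbs a new nonzero subspace $V_i$. So $s$ is at most $n$ and at most the number of distinct nonzero $V_i$. Affine polynomials have $V_i=\{0\}$, and strictly convex polynomials have $V_i=\mathbb R^n$.

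The next two lemmas use the classical device of discarding inequalities along recession directions (see [2,10,17]). We give proofs because we need real right-hand sides and the dependence on the depth. In both lemmas, $q_1,\dots,q_k$ are convex polynomials of depth $s$, and $d$ is the maximum of $2$ and their degrees.

**Lemma 2.2** *There are index sets $\{1,\dots,k\}=J_0\supseteq\dots\supseteq J_p=:J$ with $p\le s+1$, vectors $r_1,\dots,r_p$, and weights $\omega_i\ge1$ $(i\in J)$ with the following properties.*

(a) *For $i\in J_{t-1}$, the polynomial $q_i$ is affine along every line with direction $r_t$. Its slope is $0$ if $i\in J_t$ and at most $-1$ otherwise.*

(b) *$\sum_{i\in J}\omega_iq_i(x)\ge\Lambda^{-1}\|P_{W_J}x\|^2-\Lambda$ for all $x$.*

*For rational data, these objects can be chosen rational and computed in polynomial time.*

*Proof* Given $J_{t-1}$, put $W=W_{J_{t-1}}$. Apply (D) to the matrix with rows $-P_{W^\perp}a_i$, $i\in J_{t-1}$, and rescale. This gives $r_t\in W^\perp$ and $\omega\ge0$ such that

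$$\sum_{i\in J_{t-1}}\omega_ia_i\in W,\qquad\langle a_i,r_t\rangle\le0,\qquad\omega_i-\langle a_i,r_t\rangle\ge1\qquad(i\in J_{t-1}).$$

For rational data this is a linear system of size $\operatorname{poly}(L)$, so it can be solved in polynomial time.

Since $\sum_i\omega_i\langle a_i,r_t\rangle=0$, every term of this sum vanishes. With $J_t=\{i\in J_{t-1}:\omega_i>0\}$, property (a) follows from Lemma 2.1(a), and $\omega_i\ge1$ on $J_t$. Stop when $W_{J_t}=W$. This happens after at most $s+1$ rounds.

At the last round, put $G=\sum_{i\in J}\omega_iq_i$. Since $H_G=\sum_{i\in J}\omega_iH_{q_i}$, we have $V_G=W_J$. Since $\sum_{i\in J}\omega_ia_i\in W_J$, we have $a_G=0$. Lemma 2.1, applied to $G$, gives (b). □

**Lemma 2.3** *Let $b\in\mathbb R^k$ and $B\ge\max\{1,\|b\|_\infty\}$. Suppose that the subsystem $q_i\le b_i$, $i\in J$, is consistent. Then:*

(a) *the subsystem has a solution of norm at most $\Lambda B^d$;*

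(b) *the whole system $q_i\le b_i$, $i=1,\dots,k$, has a solution of norm at most $(\Lambda B)^{d^{s+2}}$.*

*Proof* (a) Let $x$ solve the subsystem and put $w=P_{W_J}x$. Lemma 2.2(b) gives $\|w\|\le\Lambda B$. The linear system

$$P_{W_J}y=w,\qquad\langle a_i,y\rangle\le b_i-q_i(P_iw)\quad(i\in J)$$

is satisfied by $x$, and each of its solutions solves the subsystem. After enlarging $\Lambda$, its right-hand sides are at most $\Lambda B^d$ in absolute value. Now apply (B) at the origin.

(b) Suppose that $y$ satisfies the inequalities indexed by $J_t$, and that $\|y\|\le Y$ with $Y\ge B$. Put $\tau=\lceil B+\Lambda(1+Y)^d\rceil$. By Lemma 2.2(a), the point $y+\tau r_t$ satisfies the inequalities indexed by $J_{t-1}$. Its norm is at most $\Lambda Y^d$, after enlarging $\Lambda$ once for all $t$. Starting from (a) and taking $p\le s+1$ such steps gives (b). □

## 3 Effective Farkas' lemma

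From now on, $d$ is the maximum of $2$ and the degrees of $g_1,\dots,g_m$, and $s$ is the depth of this family.

The key step is a global error bound of relative type. It allows an almost feasible point to be contracted slightly towards a fixed ball. The proof combines a quantitative form of facial reduction [4] with Robinson's device [12] of moving towards a strictly feasible point. It needs no lower bound on the margin of strict feasibility. This matters because general algebraic estimates bound a positive margin from below only by a quantity that is doubly exponentially small in $n$.

**Proposition 3.1** (Relative error bound) *Let $K\ne\emptyset$. There is a constant $C\ge1$ of the family $g_1,\dots,g_m$ such that $K$ contains a point of norm at most $C$ and, for each $x\in\mathbb R^n$, there are $z\in\mathbb R^n$ and $\xi\in[0,1]$ with*

$$\|z\|\le C,\qquad\xi\le C\,g_+(x)^{1/d^s},\qquad(1-\xi)x+\xi z\in K.$$

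*For a rational family of size $L$, one can take $\log C\le d^{2s}\operatorname{poly}(L)$.*

*Proof* By Lemma 2.3, $K$ contains a point of norm at most $R:=\Lambda^{d^{s+2}}$. Let $\mathbb B$ be the closed ball of radius $R_1=R+s+1$ about the origin.

Write $x\xrightarrow{\eta}y$ if $y=(1-\xi)x+\xi z$ for some $z\in\mathbb B$ and $0\le\xi\le\min\{1,\eta\}$. Convexity of $\mathbb B$ gives three rules:

- If $x\xrightarrow{\eta}y$ and $y\xrightarrow{\eta'}y'$, then $x\xrightarrow{\eta+\eta'}y'$.
- If $x\xrightarrow{\eta}y$ and $\kappa\in[0,1]$, then $x\xrightarrow{\kappa\eta}(1-\kappa)x+\kappa y$.
- If $\eta\ge1$ and $z\in\mathbb B$, then $x\xrightarrow{\eta}z$.

Below, $W$ ranges over the finitely many subspaces $W_I$ with $I\subseteq\{1,\dots,m\}$. Choose $\Theta\ge\max\{R_1,m,3d^2\}$ so that the following hold.

(F1) For $b\in[-s-1,0]^m$ and $c\in\mathbb B$, if the system $g(y)\le b$, $P_Wy=P_Wc$ is consistent, then it has a solution of norm at most $\Theta$.

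(F2) $|g_i|\le\Theta$ and $\|\nabla g_i\|\le\Theta$ on $\mathbb B$.

(F3) For every $W$ and $i$, fact (B) holds with $H=\Theta$ for the matrix formed by the rows of $\pm P_W$ and $\pm P_i$ and by $a_1,\dots,a_m$.

(F4) $\|P_i(x-c)\|\le\Theta\max\{D_i(x,c)^{1/d},D_i(x,c)\}$ for all $c\in\mathbb B$, $x\in\mathbb R^n$ and $i$.

For (F1), apply Lemma 2.3 to the $g_i$ together with the linear functions $\pm(P_Wy)_j$. This family still has depth $s$, so the bound $(\Lambda R_1)^{d^{s+2}}$ suffices. The other requirements follow from Lemma 2.1 and (B). In the rational case each $P_W$ has size $\operatorname{poly}(L)$, and so we can take $\log\Theta\le d^{2s}\operatorname{poly}(L)$.

We prove the following by induction on $t=0,\dots,s$.

**Claim.** *Suppose that every strictly increasing chain of subspaces $W_I$ starting at $W$ has at most $t$ steps. Let $b\in[t-s,0]^m$, $g(c)\le b$ and $\|c\|\le R+s-t$. Let $x\in\mathbb R^n$ and $\delta>0$ satisfy*
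$$g_i(x)\le b_i+\delta\quad(i=1,\dots,m),\qquad\|P_W(x-c)\|\le\delta.$$
*Then there is $y$ with $g(y)\le b$, $P_Wy=P_Wc$ and $x\xrightarrow{\eta}y$, where $\eta=\Theta^{12(t+1)}\delta^{\theta}$ and $\theta=d^{-t}$.*

If $\delta\ge\Theta^{-5}$, then $\eta\ge1$ and we take $y=c$. So assume that $\delta<\Theta^{-5}$. Let $I_0=\{i:V_i\subseteq W\}$, and let $I_1$ be its complement.

*Step 1: correcting the affine part.* By Lemma 2.1(a), the set

$$Z=\{y:P_Wy=P_Wc,\ \ g_i(y)\le b_i\ \ (i\in I_0)\}$$

is the polyhedron given by $P_W(y-c)=0$ and $\langle a_i,y-c\rangle\le b_i-g_i(c)$ for $i\in I_0$. It contains $c$.

For $i\in I_0$ we have $\|P_i(x-c)\|\le\delta$, so (F2) gives $|g_i(P_ix)-g_i(P_ic)|\le\Theta\delta$. Hence $x$ violates this linear system by at most $2\Theta\delta$. By (F3), there is $x'\in Z$ with $\|x'-x\|\le\xi:=\Theta^3\delta<1$. Put

$$x_1=(1-\xi)x'+\xi c=(1-\xi)x+\xi z,\qquad z=c+\frac{1-\xi}{\xi}(x'-x)\in\mathbb B.$$

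Then $x_1\in Z$ and $x\xrightarrow{\xi}x_1$. By convexity and (F2),

$$g_i(x_1)-b_i\le\delta+2\Theta\xi\le\delta_1:=\Theta^5\delta\qquad(i=1,\dots,m).$$

If $I_1=\emptyset$, take $y=x_1$. This covers the case $t=0$. Assume from now on that $I_1\ne\emptyset$, so that $t\ge1$.

*Step 2: tightening the other constraints.* Define

$$\sigma=\sup\{\tau\in[0,1]:\text{ some }y\in Z\text{ has }g_i(y)\le b_i-\tau\text{ for all }i\in I_1\}.$$

By (F1), there is $y_0\in Z$ with $\|y_0\|\le\Theta$ and $g_i(y_0)\le b_i-\sigma/2$ for $i\in I_1$. Put

$$c'=c+\frac{y_0-c}{2\Theta},\qquad\sigma'=\frac{\sigma}{4\Theta},\qquad\beta=\delta_1+\sigma.$$

Let $b_i'=b_i-\sigma'$ for $i\in I_1$, and $b_i'=b_i$ for $i\in I_0$. Then $c'\in Z$, $g(c')\le b'$ and $\|c'-c\|\le1$. We show that there is $y'\in Z$ with

$$g(y')\le b',\qquad x_1\xrightarrow{\eta'}y',\qquad\eta'=\Theta^{12t+4}\beta^\theta. \tag{3}$$

If $\beta\ge1$, take $y'=c'$. Otherwise $\sigma<1$, so $\max_{i\in I_1}(g_i-b_i)\ge-\sigma$ on $Z$. By (C), there is $\nu\in\Delta_{I_1}$ such that
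$$G:=\sum_{i\in I_1}\nu_i(g_i-b_i)\ge-\sigma\quad\text{on }Z.$$
The convex polynomial $p(\tau)=G(c'+\tau(x_1-c'))$ takes values in $[-\sigma,\delta_1]$ on $[0,1]$. Markov's inequality therefore gives

$$\sum_{i\in I_1}\nu_iD_i(x_1,c')=p(1)-p(0)-p'(0)\le(1+2d^2)\beta\le\Theta\beta.$$

Fix $i\in I_1$ with $\nu_i\ge1/m$. Then $D_i(x_1,c')\le\Theta^2\beta$, and (F4) yields $\|P_i(x_1-c')\|\le\Theta^3\beta^{1/d}$.

Let $W'=W+V_i$, which strictly contains $W$. Since $P_W(x_1-c')=0$, (F3) gives

$$\|P_{W'}(x_1-c')\|=\operatorname{dist}(x_1-c',\ \ker P_W\cap\ker P_i)\le\delta':=\Theta^4\beta^{1/d}.$$

Moreover, $g_j(x_1)\le b_j'+\beta\le b_j'+\delta'$ for all $j$. The claim for $t-1$ therefore applies to $W',b',c',x_1,\delta'$. The point $y'$ that it supplies lies in $Z$ and satisfies (3).

*Step 3: interpolation.* Put

$$\kappa=\frac{\delta_1}{\delta_1+\sigma'}\le\frac{\Theta^2\delta_1}{\beta},\qquad y=(1-\kappa)x_1+\kappa y'.$$

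Then $y\in Z$, and $g_i(y)-b_i\le(1-\kappa)\delta_1-\kappa\sigma'=0$ for $i\in I_1$. Since $\beta\ge\delta_1$ and $\theta\le1$,

$$\kappa\eta'\le\Theta^{12t+6}\delta_1\beta^{\theta-1}\le\Theta^{12t+6}\delta_1^\theta\le\Theta^{12t+11}\delta^\theta.$$

The rules above give $x\xrightarrow{\xi+\kappa\eta'}y$, and $\xi+\kappa\eta'\le\Theta^{12(t+1)}\delta^\theta$. This proves the claim.

Finally, if $x\notin K$, apply the claim with $t=s$, $W=\{0\}$, $b=0$, $\delta=g_+(x)$ and a point $c\in K$ of norm at most $R$. If $x\in K$, take $\xi=0$. The proposition holds with $C=\Theta^{12(s+1)}$. □

**Theorem 3.1** (Effective generalized Farkas' lemma) *Let $g_1,\dots,g_m$ be convex polynomials with $K\neq\emptyset$, and let $d$ and $s$ be as above. There is a constant $\Gamma\ge1$ of this family, satisfying*

$$\log\Gamma\le d^{2s}\operatorname{poly}(L)$$

*if the family is rational of size $L$, with the following property. For all convex functions $f_1,\dots,f_l,h:\mathbb R^n\to\mathbb R$, the statements below are equivalent.*

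(i) *$g_i(x)\le0,\ i=1,\dots,m\ \Rightarrow\ \max_jf_j(x)-h(x)\ge0$.*

(ii) *For every $u\in\operatorname{dom}h^*$ and $\epsilon>0$, there exist $\lambda\in\mathbb R^m_+$, $\mu\in\Delta$ and $v\in\mathbb R^n$ such that*

$$h^*(u)-\Big(\sum_{j=1}^l\mu_jf_j\Big)^*(v)-\Big(\sum_{i=1}^m\lambda_ig_i\Big)^*(u-v)+\epsilon\ge0 \tag{4}$$

*and*

$$\|\lambda\|_1\le\epsilon\Big(\Gamma\max\Big\{1,\frac{M(u)}{\epsilon}\Big\}\Big)^{d^s},\qquad M(u):=h^*(u)+\max_{\|z\|\le\Gamma}\{f(z)-\langle u,z\rangle\}. \tag{5}$$

*Proof* The conjugate of a sum of two real-valued convex functions is the infimal convolution of their conjugates, and the infimum is attained [13, Theorem 16.4]. Hence (4) holds for some $v$ if and only if (1) holds.

[(ii) ⇒ (i)] For $x\in K$, inequality (1) gives $f(x)+\epsilon\ge\langle u,x\rangle-h^*(u)$. Let $\epsilon\to0$, take the supremum over $u$, and use $h^{**}=h$.

[(i) ⇒ (ii)] Let $C$ be as in Proposition 3.1 and put $\Gamma=4C$. Fix $u$ and $\epsilon$. Let $N$ be the bound on $\|\lambda\|_1$ in (5), and put

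$$\phi=f-\langle u,\cdot\rangle+h^*(u),\qquad M=\max\{\epsilon,M(u)\},\qquad\delta_0=(2C)^{-d^s}.$$

The function $\phi$ is convex, nonnegative on $K$, and at most $M$ on the ball of radius $C$.

Suppose first that $g_+(x)\le\delta_0$. Proposition 3.1 gives $\xi\le Cg_+(x)^{1/d^s}\le1/2$ with $0\le(1-\xi)\phi(x)+\xi M$. Hence

$$\phi(x)\ge-2CM\,g_+(x)^{1/d^s}. \tag{6}$$

Applying $a\le1+a^{d^s}$ to $a=2CMg_+(x)^{1/d^s}/\epsilon$ gives $\phi(x)\ge-\epsilon-Ng_+(x)$.

Suppose next that $g_+(x)>\delta_0$. Take $c\in K$ with $\|c\|\le C$, and put $\kappa=\delta_0/g_+(x)$. The point $x'=(1-\kappa)c+\kappa x$ has $g_+(x')\le\delta_0$. So (6) and convexity give $-M\le\phi(x')\le M+\kappa\phi(x)$. Since $M\ge\epsilon$,

$$\phi(x)\ge-2M(2C)^{d^s}g_+(x)\ge-Ng_+(x).$$

We have shown that $\phi+Ng_++\epsilon\ge0$ on $\mathbb R^n$. Put $g_0=0$ and apply (C) to the functions

$$f_j+Ng_i-\langle u,\cdot\rangle+h^*(u)+\epsilon,\qquad1\le j\le l,\quad0\le i\le m.$$

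If $\pi_{ji}$ are the resulting weights, then $\mu_j=\sum_i\pi_{ji}$ and $\lambda_i=N\sum_j\pi_{ji}$ for $i\geq1$ satisfy (1), and $\|\lambda\|_1\le N$. □

The theorem remains true when $\Gamma$ or $s$ is replaced by a larger number. Dropping (5) and taking polynomial $f_j$ recovers [9, Theorem 3.1]. The next example uses the constraint system of [3, Example 3.1].

*Example 3.1* (The exponent $d^s$ is optimal) Let $d$ be even, $n=m=s\ge1$, and

$$g_1(x)=x_1^d,\qquad g_i(x)=x_i^d-x_{i-1}\quad(2\le i\le s),\qquad f(x)=-x_s,\qquad h=0.$$

The depth is $s$, and $K=\{0\}$, so (i) holds. At the point with coordinates $x_i=(2\epsilon)^{d^{s-i}}$, all constraints except the first vanish. Hence (1) forces

$$\lambda_1\ge\epsilon\,(2\epsilon)^{-d^s}.$$

This matches the order $\epsilon^{1-d^s}$ in (5). It also shows that every rational certificate needs at least $(d^s-1)\log_2(1/\epsilon)-d^s$ bits. □

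## 4 Duality and minimax optimization

### 4.1 Duality with bounded multipliers

The conjugate dual of (P) considered in [9] is

$$(\mathrm D)\qquad\inf_{u\in\operatorname{dom}h^*}\ \sup_{\lambda\in\mathbb R^m_+,\,\mu\in\Delta,\,v\in\mathbb R^n}\Psi(u,\lambda,\mu,v),$$

where $\Psi(u,\lambda,\mu,v)=h^*(u)-(\sum_j\mu_jf_j)^*(v)-(\sum_i\lambda_ig_i)^*(u-v)$.

**Theorem 4.1** (Effective zero duality gap) *Under the assumptions of Theorem 3.1, (P) and (D) have the same value $\bar t$. If $\bar t$ is finite and $\epsilon>0$, then restricting the inner supremum in (D) to*

$$\|\lambda\|_1\le\epsilon\big(\Gamma\max\{1,(M(u)-\bar t)/\epsilon\}\big)^{d^s}$$

*lowers the dual value by at most $\epsilon$.*

*Proof* For $x\in K$, the Fenchel–Young inequality gives $\Psi(u,\lambda,\mu,v)\le f(x)+h^*(u)-\langle u,x\rangle$. Hence the value of (D) is at most $\bar t:=\inf(\mathrm P)$. This settles the case $\bar t=-\infty$. Otherwise, apply Theorem 3.1 to the functions $f_j-\bar t$. It shows that the restricted dual value is at least $\bar t-\epsilon$, for every $\epsilon>0$. □

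### 4.2 Computing the value and the certificates

In this subsection the data are rational and $\epsilon$ is a negative power of two. Convexity, and consistency where assumed, are promises on the input.

We use the ellipsoid method in the following form [7, Theorem 4.3.13]. Let $q:\mathbb R^n\to\mathbb R$ be convex and evaluable in polynomial time at rational points. Given rational $R\ge1$ and $\eta\in(0,1)$, one can find in polynomial time a rational $\tilde x$ with
$$\|\tilde x\|\le R+2,\qquad q(\tilde x)\le\min_{\|x\|\le R}q(x)+\eta.$$

We first treat unconstrained problems. No restriction on the depth is needed here.

**Proposition 4.1** *Let $q_1,\dots,q_k$ be rational convex polynomials of size $L$, and let $\gamma=\inf_x\max_iq_i(x)$. In time $\operatorname{poly}(L,\log(1/\epsilon))$, one can decide whether $\gamma=-\infty$. If $\gamma$ is finite, one can also compute rational convex weights $\pi$ and a rational $\alpha\ge\gamma-\epsilon$ such that $\sum_i\pi_iq_i\ge\alpha$ on $\mathbb R^n$.*

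*Proof* Compute $J$ and $\omega$ as in Lemma 2.2. If $J=\emptyset$, Lemma 2.3(b) gives $\gamma=-\infty$. Otherwise, the same lemma shows that $\gamma$ is the infimum of $q:=\max_{i\in J}q_i$.

Rescale $\omega$ to lie in $\Delta_J$, enlarge $\Lambda$ accordingly, and write $P=P_{W_J}$. Lemma 2.2(b) and $\gamma\le q(0)$ give $|\gamma|\le\Lambda$. By Lemma 2.3(a) and compactness, $q$ attains $\gamma$ in a ball of radius $R=2^{\operatorname{poly}(L)}$. Let $E=2^{\operatorname{poly}(L)}$ bound the Hessians of the $q_i$ on the ball of radius $R+3$.

For a rational $\tau\in(0,1)$, to be chosen below, compute $\tilde x$ with $\|\tilde x\|\le R+2$ and $q(\tilde x)\le\gamma+\tau^2$. Consider the linear system in $\pi'\in\Delta_J$ given by

$$\sum_{i\in J}\pi_i'q_i(\tilde x)\ge q(\tilde x)-\tau^2,\qquad w:=\sum_{i\in J}\pi_i'\nabla q_i(\tilde x)\in W_J,\qquad\|w\|_\infty\le(1+E)\tau. \tag{7}$$

This system is consistent. Indeed, (C) supplies $\pi'$ with $Q:=\sum_i\pi_i'q_i\ge\gamma$ on $\mathbb R^n$, which gives the first condition. The second holds because $Q$ is bounded below and affine along $W_J^\perp$. For the third, every unit vector $e$ satisfies

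$$\gamma\le Q(\tilde x-\tau e)\le\gamma+\tau^2-\tau\langle\nabla Q(\tilde x),e\rangle+E\tau^2.$$

Now compute any rational solution $\pi'$ of (7). By convexity and $w\in W_J$,

$$\sum_{i\in J}\pi_i'q_i(x)\ge\gamma-\tau^2+\langle w,x-\tilde x\rangle\ge\gamma-C_1\tau(1+\|Px\|)\qquad\forall x,$$

where $C_1=2^{\operatorname{poly}(L)}$ does not depend on $\tau$. Put $\pi=(1-\tau)\pi'+\tau\omega$, extended by zero outside $J$. Lemma 2.2(b) gives

$$\sum_i\pi_iq_i(x)\ge(1-\tau)\gamma+\tau\big(\Lambda^{-1}\|Px\|^2-C_1\|Px\|-C_1-\Lambda\big)\ge\gamma-C_2\tau,$$

where $C_2=2\Lambda+C_1+C_1^2\Lambda$. Choose $\tau=\epsilon/(C_2+1)$, and return $\pi$ and $\alpha=q(\tilde x)-\tau^2-C_2\tau$. Then $\gamma-\epsilon\le\alpha\le\gamma-C_2\tau$, as required. □

**Theorem 4.2** (Computable gap-free duality) *Let the $f_j$ and $g_i$ be rational convex polynomials with $K\ne\emptyset$, and let*
$$h(x)=\max_{k=1,\dots,p}\{\langle u_k,x\rangle-\beta_k\}$$
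*have rational coefficients. Let $L$ be the total size of these data, and let an upper bound $s\le n$ on the depth of $g_1,\dots,g_m$ be given.*

*In time $\operatorname{poly}(L,d^s,\log(1/\epsilon))$, one can decide whether $\inf(\mathrm P)=-\infty$. If the value is finite, one can also compute a rational $\alpha$ with $\inf(\mathrm P)-\epsilon\le\alpha\le\inf(\mathrm P)$, and rational $\mu^k\in\Delta$, $\lambda^k\in\mathbb R^m_+$ such that*

$$\sum_j\mu_j^kf_j(x)+\sum_i\lambda_i^kg_i(x)-\langle u_k,x\rangle+\beta_k\ge\alpha\qquad\forall x\in\mathbb R^n,\quad k=1,\dots,p.$$

*Proof* The value of (P) is the least of the values obtained by replacing $h$ with one of its pieces. An affine piece can be absorbed into the $f_j$. So we may assume that $h=0$. Write $\bar t=\inf_Kf$.

Apply Lemma 2.2 to the joint family $f_1,\dots,f_l,g_1,\dots,g_m$. Suppose that $J$ contains no index of an $f_j$. Since $K\neq\emptyset$, Lemma 2.3(b) shows that the system $g\le0$, $f\le\beta$ is consistent for every $\beta$. Thus $\bar t=-\infty$. If instead $J$ contains an index of some $f_j$, then Lemma 2.2(b), evaluated on $K$, gives $\bar t\ge-\Lambda$.

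In the latter case, $f-\bar t\le\Lambda(1+\Gamma)^L+\Lambda$ on the ball of radius $\Gamma$. Apply Theorem 3.1 to the functions $f_j-\bar t$, with accuracy $\epsilon/2$. It shows that an integer $N\ge1$, which can be written down in advance, satisfies

$$\log N\le d^{3s}\operatorname{poly}(L)+d^s\log(1/\epsilon),\qquad f+Ng_+\ge\bar t-\epsilon/2\quad\text{on }\mathbb R^n. \tag{8}$$

Put $g_0=0$. The polynomials $q_{ji}=f_j+Ng_i$, for $1\le j\le l$ and $0\le i\le m$, have total size $\operatorname{poly}(L,d^s,\log(1/\epsilon))$. Their maximum is $f+Ng_+$, whose infimum lies in $[\bar t-\epsilon/2,\bar t]$.

Apply Proposition 4.1 to the $q_{ji}$ with accuracy $\epsilon/2$, obtaining $\pi$ and $\alpha\ge\bar t-\epsilon$. Set $\mu_j=\sum_i\pi_{ji}$ and $\lambda_i=N\sum_j\pi_{ji}$. These satisfy the required inequality, and evaluating it on $K$ gives $\alpha\le\bar t$. □

The running time is polynomial in $L$ and $\log(1/\epsilon)$ in each of the following cases, with any number of linear constraints:

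- a fixed number of nonlinear constraints, of arbitrary degree;
- any number of strictly convex constraints;
- $O(\log L)$ convex quadratic constraints.

By Example 3.1, the dependence on $d^s$ is unavoidable for an algorithm that outputs the multipliers in binary.

Some restriction on $h$ is also needed unless $\mathrm P=\mathrm{NP}$. With $f=0$, $K=[-1,1]^n$ and $h(x)=\frac14\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)^2$, the value of (P) is minus the size of a maximum cut of the graph with edge set $\mathcal E$.

*Example 4.1* (Short dual certificates without short primal points) Consider the following form of Khachiyan's example, with $K=\mathbb R^n$ and $h=0$:

$$f(x)=\max\{0,\ 3-x_1,\ x_1^2-x_2+1,\ \dots,\ x_{n-1}^2-x_n+1\}.$$

The optimal value is $0$, but $f(x)\le1$ forces $x_n\ge2^{2^{n-1}}$. So no algorithm can output a near-optimal point in binary in polynomial time. Theorem 4.2 still applies with $s=0$, because the depth of the objective pieces does not enter its running time. □

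## 5 Robust solutions of uncertain quadratic problems

Consider minimizing $\langle x,Ax\rangle+\langle c,x\rangle+\alpha$ over

$$K=\{x:\langle x,B_ix\rangle+\langle e_i,x\rangle+\beta_i\le0,\ i=1,\dots,m\},\qquad B_i\succeq0.$$

The triple $(A,c,\alpha)$ is only known to lie in the convex hull of $(A_j,c_j,\alpha_j)$, $j=1,\dots,l$, where the $A_j$ are symmetric and possibly indefinite. A *robust solution* minimizes the worst-case objective over $K$.

Fix $\rho>0$ with $A_j+\rho I\succeq0$ for all $j$. Here $d=2$ and $V_i=\operatorname{range}B_i$, so the depth $s$ is determined by the ranges of the $B_i$.

**Corollary 5.1** (Robust solutions with bounded multipliers) *Let $K\neq\emptyset$. There is a constant $C$, depending only on the data and on $\rho$, with the following property. A point $x^*\in K$ with worst-case value $\bar t$ is a robust solution if and only if, for every $u\in\mathbb R^n$ and $\epsilon\in(0,1]$, there exist $\mu\in\Delta$ and $\lambda\in\mathbb R^m_+$ such that*

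$$\|\lambda\|_1\le\epsilon\left(\frac{C(1+\|u\|^2+|\bar t|)}{\epsilon}\right)^{2^s}$$

*and, with $w=\sum_j\mu_jc_j+\sum_i\lambda_ie_i-u$,*

$$\begin{pmatrix}\sum_j\mu_jA_j+\rho I+\sum_i\lambda_iB_i&\tfrac12w\\[2pt]\tfrac12w^T&\sum_j\mu_j\alpha_j+\sum_i\lambda_i\beta_i+\frac{\|u\|^2}{4\rho}-\bar t+\epsilon\end{pmatrix}\succeq0.$$

*If the data and $\rho$ are rational of total size $L$, one can take $\log C\le4^s\operatorname{poly}(L)$.*

*Proof* Put
$$f_j(x)=\langle x,(A_j+\rho I)x\rangle+\langle c_j,x\rangle+\alpha_j-\bar t,\qquad h(x)=\rho\|x\|^2.$$
Then $x^*$ is a robust solution exactly when $f\ge h$ on $K$. Since $h^*(u)=\|u\|^2/(4\rho)$, the matrix inequality is equivalent to (1). Also,
$$M(u)\le\Lambda\Gamma^2(1+\|u\|^2+|\bar t|),$$
where $\Lambda$ depends only on the objective data and $\rho$. The result follows from Theorem 3.1 with $C=\Lambda\Gamma^3$. □

The spectral-norm constraint uncertainty of [9, Theorem 5.1] leads to robust constraints with positive definite matrices $B_i$. In that setting $s=1$ for every $m$. The Slater condition assumed there can therefore be omitted, at the price of the tolerance $\epsilon$, with multipliers of order $1/\epsilon$ for each $u$.
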